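# Exact Individual Calibration from Finitely Many Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression forecaster is individually calibrated if, for every input, the label falls below each predicted quantile with the stated probability. A deterministic forecaster can do this only by knowing the entire conditional distribution. We ask how much a randomized forecaster has to know. For bounded labels, one moment condition per individual suffices, at an optimal extra log loss of $\log(e\pi/2)$. Our main result is that with $k$ real numbers per individual, the least worst-case extra log loss of exact individual calibration is $(2\pi^2+o(1))/k^2$. The upper bound uses $k$ conditional expectations and assumes no smoothness. The lower bound covers every continuous way of choosing the $k$ numbers. Individual calibration therefore reduces to finitely many ordinary regressions, and it can be learned in models where no deterministic forecaster can learn it.

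## 1 Introduction

A forecast that informs a loan or a diagnosis should be calibrated for the person concerned. Zhao, Ma and Ermon (2020) formalized this as *individual calibration*. They observed that a deterministic forecaster meets the requirement only if it outputs the true conditional distribution, and they proposed to randomize the forecast.

What randomization gains has remained unclear. A forecaster that knows nothing can approach individual calibration by issuing ever wider forecasts, but its log loss diverges. For this reason Jung et al. (2021) questioned whether the guarantee carries information about the data. At the other extreme, methods with statistical guarantees estimate conditional quantiles or whole conditional distributions (Dey et al., 2022; Liu et al., 2023). We ask: *how much must a forecaster know about an individual to be exactly calibrated, and what does knowing less cost in sharpness?*

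The answer rests on one observation. If noise with a finite Fourier spectrum is added to the label, the law of the noisy label depends on only finitely many expectations. A forecaster can use its random seed as that noise. It then needs those expectations and nothing else.

With a single expectation, this gives individual calibration a deterministic counterpart. Averaging a calibrated forecaster over its seed yields a CDF whose value at the label has mean $1/2$. Conversely, any CDF with this property can be randomized into an exactly calibrated one. With $k$ expectations the extra log loss falls to $(2\pi^2+o(1))/k^2$, and no continuous choice of $k$ numbers improves the constant (Table 1).

We give two applications. For fairness, calibration of all quantiles on a group reduces to one mean constraint on that group. For learning, individual calibration needs no assumption on how the noise varies between individuals.

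| Forecasts | Information about the individual | Optimal extra log loss of exact calibration |
|---|---|---|
| Deterministic, or random Gaussian | $k$ numbers | Not achievable (Proposition 1) |
| Randomized | The base CDF at the label has mean $1/2$ | $\log(e\pi/2)$ (Theorem 2) |
| Randomized | $k$ numbers | $(2\pi^2+o(1))/k^2$ (Theorems 1 and 3) |

*Table 1. Losses are worst case over the label distribution and are measured against a given base forecaster.*

## 2 Preliminary: Forecasters and Summaries

### 2.1 Notation

Bold letters are random, logarithms are natural, and $|S|$ is the Lebesgue measure of a set $S$. Labels lie in $[0,1]$. Let $\mathcal P$ be the set of bounded probability densities on $[0,1]$, with the $L^\infty$ topology.

A *forecast* is an absolutely continuous nondecreasing function $g:[0,1]\to[0,1]$, viewed as the restriction of a CDF on $\mathbb R$. We allow $g(0)>0$ and $g(1)<1$, as happens for Gaussian forecasts.

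A random forecast $\mathbf G$ is always drawn independently of the label. It is *calibrated for* $p\in\mathcal P$ if $\mathbf G(\mathbf V)$ is uniform when $\mathbf V\sim p$. Its log loss is
$$L(\mathbf G,p)=\mathbb E[-\log \mathbf G'(\mathbf V)].$$
By Gibbs' inequality this is at least $-\int p\log p$, the loss of the perfect forecast.

### 2.2 Individual Calibration

Given an input $x$, the label $\mathbf Y$ has a density $p_x\in\mathcal P$. A forecaster $\mathbf H$ assigns to $x$ a random forecast $\mathbf H[x]$. We write $h$ when it is deterministic. Set
$$\mathrm{err}_{\mathbf H}(x)=\int_0^1\big|\Pr[\mathbf H[x](\mathbf Y)\le u]-u\big|\,du,\qquad L_{\mathbf H}(x)=L(\mathbf H[x],p_x).$$

**Definition 1** (Zhao et al., 2020). $\mathbf H$ is *individually calibrated* if $\mathrm{err}_{\mathbf H}(x)=0$ for all $x$. It is $(\epsilon,\delta)$-*probably approximately individually calibrated* (PAIC) if $\Pr[\mathrm{err}_{\mathbf H}(\mathbf X)\le\epsilon]\ge1-\delta$.

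### 2.3 The Price of Knowing $k$ Numbers

Fix a deterministic *base forecaster* $h$, where each $h[x]$ is the CDF of a density on $[0,1]$ that is bounded away from $0$ and $\infty$. It need not be accurate. Then $\mathbf V=h[x](\mathbf Y)$ has some density $p\in\mathcal P$.

Every forecast can be written as $\mathbf H[x]=\mathbf G\circ h[x]$. It is calibrated exactly when $\mathbf G$ is calibrated for $p$, and
$$L_{\mathbf H}(x)=L_h(x)+L(\mathbf G,p).\tag{1}$$
So we may work with $\mathbf V$, and $L(\mathbf G,p)$ is the extra loss over the base.

**Definition 2.** A *$k$-number scheme* consists of a continuous summary $s:\mathcal P\to\mathbb R^k$ and a random forecast $\mathbf G_m$ for each $m\in s(\mathcal P)$, such that $\mathbf G_{s(p)}$ is calibrated for $p$ for every $p\in\mathcal P$. Its *price* is $\sup_{p}L(\mathbf G_{s(p)},p)$. Let $\Pi_k$ be the infimum of the price over all $k$-number schemes.

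Some regularity of $s$ is needed, since the digits of one real number can encode a whole density. We require no regularity of $m\mapsto\mathbf G_m$.

## 3 Impossibility Results

Zhao et al. (2020) train networks that output a Gaussian with random mean and variance. This form of randomization does not reduce what an exactly calibrated forecaster must know.

**Proposition 1.** *If $\mathbf G$ is deterministic, or is almost surely a Gaussian CDF, then it is calibrated for at most one $p\in\mathcal P$. Hence no $k$-number scheme uses only such forecasts.*

General random forecasts escape Proposition 1, but they must lose sharpness. This is so even when the base forecaster is almost perfect.

**Theorem 1.** *Let $c<2\pi^2$. For all large $k$ and every $k$-number scheme, there is $p\in\mathcal P$ with $\|p-1\|_\infty\le k^{-3}$ and $L(\mathbf G_{s(p)},p)>c/k^2$.*

The proof is in Appendix A.1, and its outline is as follows. Some forecast of the scheme must be calibrated for a family of densities of codimension $k$. If its loss is $O(k^{-2})$, it looks locally like a random translation of size $1/k$. Calibration for so large a family forces the characteristic function of that translation to vanish at most frequencies. The next lemma turns this into a lower bound on its size.

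**Lemma 1.** *Let $\mathbf W$ be a real random variable with $\mathbb E\mathbf W^2=\sigma^2<\infty$ and characteristic function $a$. Then $|\{a\ne0\}|\ge2\pi/\sigma$.*

When $\{a\neq 0\}$ is an interval, this is the inequality of Bohman (1960). We need arbitrary sets because the summary is arbitrary.

## 4 Individual Calibration from Finitely Many Numbers

### 4.1 One Moment Condition

Zhao et al. (2020) point out that averaging over the seed destroys individual calibration. We identify what survives. For a deterministic forecaster $h$, put
$$\mathrm{bias}_h(x)=\big|\mathbb E[h[x](\mathbf Y)]-\tfrac12\big|.$$

For $r\in(0,1)$ and $v\in[0,1]$, let $g_r(v)$ be the solution $u\in(0,1)$ of
$$u-\frac{2v-1}{\pi}\sin\pi u=r.\tag{2}$$
The left side increases strictly in $u$ and decreases in $v$, so $g_r$ is a smooth increasing forecast. Up to scaling, (2) is Kepler's equation with signed eccentricity $2v-1$. From now on $\mathbf R$ is an independent uniform seed in $(0,1)$.

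**Theorem 2.**

1. *For any forecaster $\mathbf H$, its average $h[x]=\mathbb E\,\mathbf H[x]$ satisfies $\mathrm{bias}_h(x)\le\mathrm{err}_{\mathbf H}(x)$ and $L_h(x)\le L_{\mathbf H}(x)$.*
2. *For any deterministic $h$, the forecaster $\mathbf H[x]=g_{\mathbf R}\circ h[x]$ satisfies*
$$\mathrm{err}_{\mathbf H}(x)=\frac4{\pi^2}\,\mathrm{bias}_h(x),\qquad L_{\mathbf H}(x)\le L_h(x)+\log\frac{e\pi}2.$$
3. *If $\mathbf G$ is calibrated for every $p\in\mathcal P$ with mean $1/2$, then the supremum of $L(\mathbf G,p)$ over these $p$ is at least $\log(e\pi/2)$.*

Individual calibration is thus equivalent to one scalar condition on a deterministic forecaster, up to $\log(e\pi/2)\approx1.45$ in log loss. By part 3, no conversion that uses only this condition can guarantee less. The proof is in Appendix A.2.

### 4.2 An Optimal Scheme with $k$ Numbers

Our scheme reparameterizes the label, adds band-limited noise, and applies the CDF of the noisy label. A small correction at the boundary keeps every forecast monotone. The reparameterization is chosen so that one bound on the loss holds for every label distribution.

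**Theorem 3.** *Fix $\epsilon>0$. For all large $k$ there are a continuous map $\phi:[0,1]\to\mathbb R^k$ and random forecasts $\mathbf G_m$, indexed by the convex hull $\mathcal M$ of $\phi([0,1])$, with the following properties. Write $s(p)=\int\phi\,p$.*

1. *For every $p\in\mathcal P$, the forecast $\mathbf G_{s(p)}$ is calibrated for $p$, and $L(\mathbf G_{s(p)},p)\le(2\pi^2+\epsilon)/k^2$.*
2. *For each fixed $p\in\mathcal P$, $L(\mathbf G_{s(p)},p)\to-\int p\log p$ as $k\to\infty$.*
3. *If $\hat m\in\mathcal M$, $\Delta=\|\hat m-s(p)\|_2$ and $\mathbf V\sim p$, then*
$$\sup_{u\in[0,1]}\big|\Pr[\mathbf G_{\hat m}(\mathbf V)\le u]-u\big|\le\Delta,\qquad L(\mathbf G_{\hat m},p)\le L(\mathbf G_{s(p)},p)+k^3\Delta^2.$$

Part 2 says that the scheme also repairs a poor base forecaster: its loss tends to that of the perfect forecast. The construction and proof are in Appendix A.3. Theorems 1 and 3 together give our main result.

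**Corollary 1.** $\displaystyle\lim_{k\to\infty}k^2\,\Pi_k=2\pi^2$.

## 5 Application I: Fairness

Let $\hat\mu$ be any regression function with values in $[0,1]$, and define
$$\mathbf H[x](y)=g_{\mathbf R}\Big(\frac{1+y-\hat\mu(x)}2\Big).\tag{3}$$

**Corollary 2.** *The forecaster (3) has $L_{\mathbf H}(x)\le\log(e\pi)$ for all $x$. For every group $S$ of positive probability,*
$$\int_0^1\big|\Pr[\mathbf H[\mathbf X](\mathbf Y)\le u\mid\mathbf X\in S]-u\big|\,du=\frac2{\pi^2}\big|\mathbb E[\mathbf Y-\hat\mu(\mathbf X)\mid\mathbf X\in S]\big|.$$

The expectation on the right is the quantity controlled by multiaccuracy (Hébert-Johnson et al., 2018). A multiaccurate regression function therefore yields calibration of all quantiles on the same groups, which may overlap.

The identity also shows a limit of calibration as a fairness audit. Two individuals with equal means and very different spreads can receive identically distributed forecasts, and both can be exactly calibrated.

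## 6 Application II: Learning without a Noise Model

Write $\mu(x)=\mathbb E[\mathbf Y\mid x]$. Our constructions turn regression error into individual calibration error.

**Corollary 3.**

1. *The forecaster (3) has $\mathrm{err}_{\mathbf H}(x)=\frac2{\pi^2}|\hat\mu(x)-\mu(x)|$. It is $(\epsilon,\delta)$-PAIC whenever $\mathbb E|\hat\mu(\mathbf X)-\mu(\mathbf X)|\le\pi^2\epsilon\delta/2$.*
2. *In the setting of Theorem 3, let $h$ be a base forecaster. Let $\hat m(x)\in\mathcal M$ estimate $\mathbb E[\phi(h[x](\mathbf Y))\mid x]$ with Euclidean error $\Delta(x)$. Then $\mathbf H[x]=\mathbf G_{\hat m(x)}\circ h[x]$ satisfies*
$$\mathrm{err}_{\mathbf H}(x)\le\Delta(x),\qquad L_{\mathbf H}(x)\le L_h(x)+\frac{2\pi^2+\epsilon}{k^2}+k^3\Delta(x)^2.$$

The estimate $\hat m$ can come from $k$ ordinary regressions followed by projection onto $\mathcal M$, which cannot increase the error. All other features of $p_x$ may vary arbitrarily with $x$. Deterministic forecasters have no such guarantee, even when the mean is known.

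**Proposition 2.** *Let $\mathbf X$ be uniform on $[0,1]$, and consider any algorithm that maps $n\ge1$ i.i.d. samples to a deterministic forecaster $h$. There is a distribution with $\mu\equiv1/2$ and $p_x\le3$ on which $\mathbb E[\mathrm{err}_h(\mathbf X)]\ge1/17$.*

On the same class, (3) with $\hat\mu\equiv1/2$ has zero error and log loss at most $\log(e\pi)$. Proofs for Sections 5 and 6 are in Appendix A.4.

## 7 Related Work

**Individual Calibration.** The definition and the use of a random seed are due to Zhao et al. (2020). Liu et al. (2023) obtain minimax rates under Lipschitz conditional quantiles. Dey et al. (2022) learn the whole conditional CDF of $h[x](\mathbf Y)$. Our forecasters need accurate regression estimates, so they are consistent with the distribution-free impossibility results of Barber et al. (2021).

**Moments and Coverage.** The closest work in aim is Jung et al. (2021), who turn finitely many multicalibrated moments into prediction intervals. Their intervals come from Chebyshev-type inequalities and are conservative. We obtain exact coverage at all levels and determine its optimal cost in log loss.

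**Calibrated but Imperfect Forecasts.** It is well known that incorrect forecasts can be calibrated (Hamill, 2001; Gneiting et al., 2007; Taylor, 2020). The classical randomized probability integral transform (see Rüschendorf, 2009), applied to a binned label, gives exact uniformity from finitely many bin probabilities. Its forecasts are step functions, so their log loss is infinite.

**Recalibration.** The last step of our scheme is the recalibration map of Kuleshov et al. (2018), applied to the noisy label. Foster and Hart (2023) and Hu et al. (2026) calibrate an online predictor while controlling loss against a reference. Their resource is the number of rounds, whereas ours is information about one individual.

**Tools.** Continuous summaries with arbitrary reconstruction follow DeVore et al. (1989). Our kernel is a smoothed version of the extremal polynomial of Fejér (1916). Counting dimensions by area in phase space follows the idea of Landau (1967). Kolountzakis and Révész (2006) study extremal problems related to Lemma 1. Equivariant maps were used to locate zeros of trigonometric polynomials by Adams et al. (2020) and Cantor et al. (2025).

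## 8 Conclusion and Future Work

Randomization reduces the information needed for exact individual calibration from a whole distribution to finitely many numbers. With $k$ numbers, the optimal cost in log loss is asymptotically $2\pi^2/k^2$. The guarantee averages over the seed, as the definition requires, and our forecasts may put mass outside the label range. We have not determined $\Pi_k$ for fixed $k$. Unbounded labels and the best dependence of the loss on estimation error also remain open.

## Appendix A: Proofs

### A.1 Proofs for Section 3

We use two results from topology.

* **Hurewicz's theorem** (Hurewicz and Wallman, 1941, Theorem VI 7). A continuous map from a compact metric space of topological dimension $D$ to $\mathbb R^k$ has a fiber of dimension at least $D-k$.
* **Dold's theorem** (Dold, 1983). If a nontrivial finite group acts freely on spheres $S^i$ and $S^j$, and there is a continuous equivariant map $S^i\to S^j$, then $i\le j$.

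**Proof of Proposition 1.** If a deterministic $g$ is calibrated for $p$, then
$$g(v)=\Pr[g(\mathbf V)<g(v)]\le\Pr[\mathbf V\le v]\le\Pr[g(\mathbf V)\le g(v)]=g(v).$$
So $g$ is the CDF of $p$.

Now let $\mathbf G(v)=\Phi(\mathbf Av+\mathbf B)$, where $\Phi$ is the standard normal CDF and $\mathbf A>0$. Calibration means that $\mathbf{AV}+\mathbf B$ is standard normal. By Fubini's theorem, $\mathbf Av+\mathbf B$ has all moments for $p$-almost every $v$, and so for two distinct values of $v$. Hence $\mathbf A$ and $\mathbf B$ have all moments. The identities
$$\mathbb E(\mathbf{AV}+\mathbf B)^n=\mathbb E[\mathbf A^n]\,\mathbb E[\mathbf V^n]+\sum_{j<n}\binom nj\mathbb E[\mathbf A^j\mathbf B^{n-j}]\,\mathbb E[\mathbf V^j]$$
determine the moments of $\mathbf V$ recursively. Since $\mathbf V$ is bounded, they determine $p$.

A scheme using only such forecasts would have an injective summary. This contradicts Hurewicz's theorem on a $(k+1)$-simplex of densities. ∎

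**Proof of Lemma 1.** We may assume $|\{a\ne0\}|=2T<\infty$. Since $a(0)=1$, we have $T>0$. We must show $\sigma\ge\pi/T$.

The function $a$ is $C^2$. By Taylor's formula, $a'$ and $a''$ vanish at each non-isolated zero of $a$. Isolated zeros are countable and $|a|$ is even, so
$$S=\{\xi>0:a(\xi)\ne0\text{ or }a''(\xi)\ne0\}$$
has measure $T$. Let $n(\ell)=\#\{j\ge1:2\pi j/\ell\in S\}$. Substituting $\xi=2\pi j/\ell$ for each $j$ gives, for all $b>0$,
$$\int_0^b\frac{n(\ell)}{\ell}\,d\ell=\int_S\Big\lfloor\frac{b\xi}{2\pi}\Big\rfloor\frac{d\xi}\xi\le\frac{bT}{2\pi}.$$
Hence $\liminf_{\ell\to\infty}n(\ell)/\ell\le T/(2\pi)$. Also $n(\ell)\ge1$ for large $\ell$. It therefore suffices to prove
$$\sigma\ge\frac{\ell}{2n+2}\quad\text{whenever }1\le n=n(\ell)<\infty.\tag{4}$$

Let $j_1,\dots,j_n$ be the integers counted by $n(\ell)$. On the unit sphere of $\mathbb C^{n+1}$, define a continuous map $\Psi$ into $\mathbb C^n$ by
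$$\Psi_\nu(z)=\sum_{l=0}^n|z_l|^2\,(z_l/|z_l|)^{j_\nu},$$
where terms with $z_l=0$ are zero. Let $\omega$ be a root of unity of prime order larger than every $j_\nu$. Then $\Psi_\nu(\omega z)=\omega^{j_\nu}\Psi_\nu(z)$, and both cyclic actions are free on the unit spheres. If $\Psi$ had no zero, $\Psi/\|\Psi\|$ would be an equivariant map $S^{2n+1}\to S^{2n-1}$, contrary to Dold's theorem.

A zero of $\Psi$ gives weights $c_0,\dots,c_n\ge0$ with sum one and points $t_0,\dots,t_n\in\mathbb R/\ell\mathbb Z$ such that
$$\sum_lc_l\,e^{2\pi ij_\nu t_l/\ell}=0\qquad(\nu=1,\dots,n).\tag{5}$$
A common translation preserves (5). Centering the longest gap between the points at $0$, we may assume that every $t_l$ is at distance at least $\ell/(2n+2)$ from $0$.

Take $0<r<\ell/(2n+2)$, and push the signed measure $(t^2-r^2)\Pr[\mathbf W\in dt]$ forward to $\mathbb R/\ell\mathbb Z$. Its Fourier coefficients are the values of $-a''-r^2a$ at $2\pi j/\ell$, which vanish unless $j\in\{0,\pm j_1,\dots,\pm j_n\}$. So it has a density $f$ that is a trigonometric polynomial with these frequencies and constant term $(\sigma^2-r^2)/\ell$.

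The measure is nonnegative outside the arc $[-r,r]$, so $f(t_l)\ge0$ for all $l$. By (5) and its conjugate,
$$\frac{\sigma^2-r^2}{\ell}=\sum_lc_lf(t_l)\ge0.$$
Letting $r$ increase to $\ell/(2n+2)$ proves (4). ∎

**Proof of Theorem 1.** Suppose that for infinitely many $k$, some scheme has loss at most $c/k^2$ at every $p$ with $\|p-1\|_\infty\le k^{-3}$. We show $c\ge2\pi^2$. All limits are taken along these $k$.

*Step 1: a rank bound.* Let $E_k$ be the space of real step functions on $k^2$ equal cells of $[0,1]$. Let $P_k$ denote averaging over the cells, an orthogonal projection in $L^2$. The densities in $E_k$ with $\|p-1\|_\infty\le k^{-3}$ form a compact convex set of dimension $k^2-1$.

By Hurewicz's theorem, some fiber of $s$ in this set has dimension at least $k^2-1-k$. The differences of its elements therefore span a subspace $D_k\subset E_k$ of codimension at most $k+1$. Let $\mathbf G^{(k)}$ be the forecast used on this fiber, and set
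$$T_kf(v)=\mathbb Ef(\mathbf G^{(k)}(v))$$
for bounded measurable complex $f$. Calibration gives $\int p\,T_kf=\int f$ for every $p$ in the fiber. Hence $T_kf\perp D_k$, and all the functions $P_kT_kf$ lie in one complex space $U_k$ of dimension at most $k+1$.

*Step 2: a limit process.* Put $\mathbf W_k(v)=k(\mathbf G^{(k)}(v)-v)$ and $\Lambda(t)=t-\log(1+t)\ge0$. Every forecast satisfies $-\log g'=\Lambda(g'-1)+(1-g')$ and $\int|1-g'|\le2$. The loss bound at any $p$ in the fiber thus gives
$$(1-k^{-3})\,\mathbb E\!\int_0^1\!\Lambda(\mathbf W_k'/k)+\mathbb E\big[\mathbf G^{(k)}(0)+1-\mathbf G^{(k)}(1)\big]\le ck^{-2}+2k^{-3}.$$
Both terms on the left are nonnegative, and $\Lambda(t)=\int_0^t\frac{u}{1+u}\,du\ge\frac{t^2}{2(1+|t|)}$. Therefore
$$\mathbb E\int_0^1\frac{\mathbf W_k'^2}{1+|\mathbf W_k'|/k}\le2c+o(1),\qquad\mathbb E\big[|\mathbf W_k(0)|+|\mathbf W_k(1)|\big]=O(1/k).$$

Split $\mathbf W_k'=\alpha_k+\beta_k$, where $\alpha_k=\mathbf W_k'\,1\{|\mathbf W_k'|\le\sqrt k\}$. Where $\beta_k\neq0$, the integrand above is at least $|\beta_k|\sqrt k/2$. Hence
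$$\mathbb E\int\alpha_k^2\le2c+o(1),\qquad\mathbb E\int|\beta_k|\to0.$$
Define $\widetilde{\mathbf W}_k(v)=\int_0^v\alpha_k-v\int_0^1\alpha_k$. It vanishes at both endpoints and satisfies $\int\widetilde{\mathbf W}_k'^2\le\int\alpha_k^2$. Moreover
$$\mathbb E\|\mathbf W_k-\widetilde{\mathbf W}_k\|_\infty\le2\,\mathbb E\Big[|\mathbf W_k(0)|+|\mathbf W_k(1)|+\int|\beta_k|\Big]\to0.$$

Consider the functional equal to $\int f'^2$ on $H^1_0(0,1)$ and to $+\infty$ elsewhere. Its sublevel sets are compact in $C[0,1]$, so it is lower semicontinuous and the laws of $\widetilde{\mathbf W}_k$ are tight. Along a subsequence, $\mathbf W_k$ converges in law in $C[0,1]$ to a process $\mathbf W$ with
$$\mathbf W\in H_0^1(0,1)\ \text{ a.s.},\qquad\mathbb E\int_0^1\mathbf W'^2\le2c.\tag{6}$$

By Skorokhod's representation, $a_k(v,\xi)=\mathbb Ee^{i\xi\mathbf W_k(v)}$ converges uniformly on compact subsets of $[0,1]\times\mathbb R$ to the continuous function $a(v,\xi)=\mathbb Ee^{i\xi\mathbf W(v)}$. Also $\mathbb E\|\mathbf G^{(k)}-\mathrm{id}\|_\infty\to0$.

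*Step 3: the set $\{a\ne0\}$ has area at most $2\pi$.* Fix a compact set $K\subset\{a\ne0\}$ and $\gamma\in(0,1)$. Cover $K$ by the squares that meet it in a grid of side $1/d$ on $[0,1]\times\mathbb R$. Fix $d$ so large that on each of these squares $|a/a_0-1|\le\gamma$, where $a_0\ne0$ is the value of $a$ at the center.

For each such square $I\times\Xi$, taken half-open, and each $\xi\in\Xi\cap(2\pi d/k)\mathbb Z$, put
$$f(v)=\sqrt d\,1_I(v)\,e^{ik\xi v}.$$
These functions are orthonormal, and there are at least $k|K|/(2\pi)-O(1)$ of them. The following estimates are uniform over this family. We have
$$T_kf(v)=\sqrt d\,e^{ik\xi v}\,\mathbb E\big[1_I(\mathbf G^{(k)}(v))\,e^{i\xi\mathbf W_k(v)}\big].$$
The indicators $1_I(\mathbf G^{(k)}(v))$ and $1_I(v)$ can differ only when $v$ is within $\|\mathbf G^{(k)}-\mathrm{id}\|_\infty$ of an endpoint of $I$. Thus
$$\|T_kf-a_k(\cdot,\xi)f\|_2^2\le4d\,\mathbb E\|\mathbf G^{(k)}-\mathrm{id}\|_\infty\to0.$$
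Next, $f$ oscillates by $O(1/k)$ on all but at most two of the $k^2$ cells, so $\|f-P_kf\|_2=O(1/k)$. Combining these bounds,
$$\|f-P_kT_k(f/a_0)\|_2\le\gamma+o(1).$$

The projection of each $f$ onto $U_k$ therefore has squared norm at least $1-\gamma^2-o(1)$. Over an orthonormal family, these squared norms sum to at most $\dim U_k\le k+1$. Hence $(1-\gamma^2)|K|\le2\pi$. Letting $\gamma\to0$ and taking the supremum over $K$ proves the claim.

*Step 4: a variational bound.* Let $\sigma(v)=(\mathbb E\mathbf W(v)^2)^{1/2}$. Minkowski's inequality gives $|\sigma(v_2)-\sigma(v_1)|\le\int_{v_1}^{v_2}(\mathbb E\mathbf W'^2)^{1/2}$. So by (6), $\sigma\in H_0^1(0,1)$ and $\int\sigma'^2\le2c$. Lemma 1 and Step 3 give
$$\ell:=\int_0^1\frac{dv}{\sigma(v)}\le1.$$

Let $v(t)$, for $t\in[0,\ell]$, be the inverse of $v\mapsto\int_0^v1/\sigma$. It is Lipschitz, with $v'(t)=\sigma(v(t))$. For $\zeta>0$, the function $y_\zeta(t)=\sqrt{\sigma(v(t))+\zeta}-\sqrt\zeta$ is absolutely continuous and vanishes at $0$ and $\ell$. By Wirtinger's inequality,
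$$\frac{\pi^2}{\ell^2}\int_0^\ell y_\zeta^2\le\int_0^\ell y_\zeta'^2\le\frac14\int_0^\ell\sigma'(v(t))^2\,v'(t)\,dt\le\frac c2.$$
As $\zeta\to0$, $\int y_\zeta^2\to\int_0^\ell v'=1$. Since $\ell\le1$, we obtain $c\ge2\pi^2$. ∎

### A.2 Proofs for Section 4.1

We will use the Fourier series
$$\log(1-\cos\alpha)=-\log2-2\sum_{j\ge1}\frac{\cos j\alpha}{j}.\tag{7}$$

**Proof of Theorem 2.** *Part 1.* With $\mathbf U=\mathbf H[x](\mathbf Y)$ we have
$$\mathbb E[h[x](\mathbf Y)]-\tfrac12=\mathbb E\mathbf U-\tfrac12=\int_0^1(u-\Pr[\mathbf U\le u])\,du,$$
which bounds the bias. By Tonelli's theorem $h[x]'=\mathbb E\,\mathbf H[x]'$ almost everywhere, and Jensen's inequality bounds the loss.

*Part 2.* By (2), any $\mathbf V\in[0,1]$ independent of $\mathbf R$ satisfies
$$\Pr[g_{\mathbf R}(\mathbf V)\le u]=u-\frac{2\,\mathbb E\mathbf V-1}\pi\sin\pi u.\tag{8}$$
Integrating the absolute deviation from $u$ gives the formula for the error.

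Fix $v$ and put $t=2v-1$. Then $g_{\mathbf R}(v)$ has density $f_t(u)=1-t\cos\pi u$. Implicit differentiation gives $g_r'(v)=2\sin(\pi u)/(\pi f_t(u))$ at $u=g_r(v)$. The function $\log(2\sin\pi u)$ has integral zero and is symmetric about $1/2$. Hence
$$\mathbb E[-\log g'_{\mathbf R}(v)]=\log\pi+\int_0^1f_t\log f_t.$$
The last integral is even and convex in $t$. It is therefore largest at $t=1$, where it equals $1-\log2$ by (7). The chain rule gives the loss bound.

*Part 3.* For continuous real $f$, the function $Tf(v)=\mathbb Ef(\mathbf G(v))$ is continuous. If $\chi$ is bounded and orthogonal to $1$ and $v$, then $1+t\chi$ is a density with mean $1/2$ for small $t$. Calibration then gives $\int\chi\,Tf=0$. So $Tf$ is affine, and the law of $\mathbf G(v)$ is affine in $v$.

The average of these laws over $v$ is uniform. Hence $\mathbf G(v)$ has density $1+(1-2v)b(u)$, for some $b$ with $|b|\le1$ and $\int b=0$. Put $B(u)=\int_0^ub$, so that $|B(u)|\le\min(u,1-u)$. For $v_1<v_2$ and bounded measurable $f$,
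$$\mathbb E\int_{v_1}^{v_2}f(\mathbf G(v))\,\mathbf G'(v)\,dv=\int_0^1f(u)\Pr[\mathbf G(v_1)\le u<\mathbf G(v_2)]\,du=(v_2-v_1)\int_0^12fB.$$
In particular $B\ge0$. Since rectangles determine a measure, every measurable $\Omega\ge0$ satisfies
$$\mathbb E\int_0^1\Omega(v,\mathbf G(v))\,\mathbf G'(v)\,dv=\iint2\,\Omega(v,u)B(u)\,du\,dv.\tag{9}$$

Choose
$$\Omega(v,u)=\frac{\pi\,(1+(1-2v)\cos\pi u)}{2\sin\pi u}.$$
We have $-\log\mathbf G'\ge1+\log\Omega-\Omega\,\mathbf G'$, with $\Omega$ evaluated at $(v,\mathbf G(v))$. Applying (9) to $p(v)\Omega(v,u)$ yields $L(\mathbf G,p)\ge\int p\,\Gamma$, where
$$\Gamma(v)=1+\int_0^1(1+(1-2v)b(u))\log\Omega(v,u)\,du-2\int_0^1\Omega(v,u)B(u)\,du.$$
The function $\Omega$ lies between $\Omega(0,u)=\frac\pi2\cot\frac{\pi u}2$ and $\Omega(1,u)=\frac\pi2\tan\frac{\pi u}2$. By dominated convergence, $\Gamma$ is finite and continuous on $[0,1]$. Moreover
$$\frac{\Gamma(0)+\Gamma(1)}2=1+\log\frac\pi2+\int_0^1b(u)\log\cot\frac{\pi u}2\,du-\int_0^1\frac{\pi B(u)}{\sin\pi u}\,du.$$
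The two integrals cancel by integration by parts. To finish, take $p$ uniform on $[0,t]\cup[1-t,1]$ and let $t\to0$. ∎

### A.3 Proofs for Section 4.2

**Proof of Theorem 3.** Set $n=\lfloor(k-1)/2\rfloor$, $\delta=n^{-3/4}$ and $\eta=n^{-3}$. Implied constants may depend on $\epsilon$.

*The noise.* By approximating $\sin\pi t$, choose a real $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$ and $\int\varphi'^2<\pi^2+\epsilon/2$. Put $\varphi_j=\varphi(j/n)$ and
$$\kappa(t)=\Big(1-\frac\eta2\Big)\frac{\big|\sum_j\varphi_je^{2\pi ijt}\big|^2}{\sum_j\varphi_j^2}+\frac\eta2=1+2\sum_{j=1}^n\lambda_j\cos2\pi jt.$$
This is a positive even density on $\mathbb R/\mathbb Z$, so $|\lambda_j|\le1$. Also
$$1-\lambda_1=\frac{\sum_j(\varphi_{j+1}-\varphi_j)^2}{2\sum_j\varphi_j^2}+O(\eta)=\frac{2\int\varphi'^2+o(1)}{k^2}.\tag{10}$$
Summing by parts ten times gives $|\sum_j\varphi_je^{2\pi ijt}|=O(n^{-9}\delta^{-10})=O(n^{-3/2})$ on $[\delta,1-\delta]$. Since $\sum_j\varphi_j^2\sim n$, for large $n$ we have
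$$\kappa\le\eta\quad\text{on }[\delta,1-\delta].\tag{11}$$

*A monotone noisy label.* For $\theta\in[\delta,1-\delta]$, let $F(\theta,\cdot)$ be the CDF on $[-1,2]$ with the density $N(\theta,\cdot)$ given below. The last column is $M=-\partial_\theta F$.

| Range of $z$ | $N(\theta,z)$ | $M(\theta,z)$ |
|---|---|---|
| $(-1,0)$ | $\eta(1-\theta)$ | $\eta(1+z)$ |
| $(0,1)$ | $(1-\eta)\kappa(z-\theta)$ | $\eta+(1-\eta)(\kappa(z-\theta)-\kappa(\theta))$ |
| $(1,2)$ | $\eta\theta$ | $\eta(2-z)$ |

By (11), $M\ge N$ in the middle row, so $M>0$ throughout. For $r\in(0,1)$, define $Z(\theta,r)$ by $F(\theta,Z)=r$. Then $Z(\cdot,r)$ is strictly increasing and Lipschitz, with derivative $M/N$ except at no more than two points. The variable $Z(\theta,\mathbf R)$ has density $N(\theta,\cdot)$.

*The reparameterization.* Let $\rho(z)=1-\cos2\pi z$. Let $w$ be the probability density equal to $(1-2\eta)\rho$ on $(0,1)$ and to $\eta$ on the two outer intervals. Define
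$$J(\theta)=\int_{-1}^2N\log\frac{wM}N\,dz,\qquad C=\int_\delta^{1-\delta}e^{J(\theta)}\,d\theta.$$
The function $J$ is continuous by dominated convergence. Let $\tau:[0,1]\to[\delta,1-\delta]$ be the quantile function of the density $e^J/C$. It is $C^1$, with $\tau'=Ce^{-J\circ\tau}$.

*The scheme.* Let $\phi$ consist of $\tau$ and the functions $\cos2\pi j\tau$ and $\sin2\pi j\tau$ for $1\le j\le n$. Pad it with a zero if $k$ is even. If $\mathbf V$ has any law on $[0,1]$, then $\mathbf Z=Z(\tau(\mathbf V),\mathbf R)$ has density
$$q(z)=\mathbb E\,N(\tau(\mathbf V),z).$$
By the table, $q$ depends only on $m=\mathbb E\phi(\mathbf V)\in\mathcal M$. Let $Q_m$ be its CDF, and set
$$\mathbf G_m(v)=Q_m\big(Z(\tau(v),\mathbf R)\big).$$
This is an increasing Lipschitz forecast.

*Part 1.* If $\mathbf V\sim p$ and $m=s(p)$, then $\mathbf G_m(\mathbf V)=Q_m(\mathbf Z)$ is exactly uniform. The chain rule gives $\mathbf G_m'=q\,(M/N)\,Ce^{-J}$. Given $\mathbf V$, the expectation of $\log(wM/N)$ at $(\tau(\mathbf V),\mathbf Z)$ is $J(\tau(\mathbf V))$. The terms involving $J$ cancel, leaving
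$$L(\mathbf G_{s(p)},p)=-\log C-\mathrm{KL}(q\,\|\,w)\le-\log C.\tag{12}$$

It remains to bound $C$ from below. Let $J_0=\kappa*\log\rho$, a periodic convolution, so that $J_0\le\log2$. The outer intervals contribute at least $\eta(\log\eta-1)$ to $J$. Since $M\ge N$ on the middle interval, it contributes at least $(1-\eta)(J_0+\log(1-2\eta))$. Hence
$$J\ge J_0-O(n^{-3}\log n).\tag{13}$$

We have $\kappa*\rho(z)=1-\lambda_1\cos2\pi z$. By Jensen's inequality and (7),
$$\log\int_0^1e^{J_0}\ge\int_0^1\rho\,(J_0-\log\rho)=\int_0^1(\kappa*\rho-\rho)\log\rho=-(1-\lambda_1).$$
Jensen's inequality also gives $e^{J_0}\le\kappa*\rho$. So the part of $\int_0^1e^{J_0}$ outside $[\delta,1-\delta]$ is $O(\delta n^{-2}+\delta^3)=O(n^{-9/4})$. With (13) and (10), for large $k$,
$$-\log C\le1-\lambda_1+O(n^{-9/4})\le\frac{2\pi^2+\epsilon}{k^2}.$$

*Part 2.* By Jensen's inequality, $e^J\le\int wM\,dz$. Since $\int M\,d\theta\le1$ for each $z$, we get $C\le1$. By (11), $\kappa$ is an approximate identity, so $J_0\to\log\rho$ in $L^1$.

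Extend the density $e^J/C$ by zero to $[0,1]$. By (13) and dominated convergence, $\int(\rho-e^J/C)_+\to0$. Both functions are probability densities, so $e^J/C\to\rho$ in $L^1$. Therefore $\tau$ converges pointwise to the quantile function $\tau_\infty$ of $\rho$.

By (11), $\Pr[|\mathbf Z-\tau(\mathbf V)|>\delta]\le2\eta$. Thus $q$ converges weakly to the image of $p$ under the bijection $\tau_\infty$. The density $w$ converges to $\rho$, which is the image of the uniform density. Joint lower semicontinuity of relative entropy gives $\liminf\mathrm{KL}(q\|w)\ge\int p\log p$. Now (12) gives $\limsup L(\mathbf G_{s(p)},p)\le-\int p\log p$, and Gibbs' inequality gives the reverse bound.

*Part 3.* Let $m=s(p)$, and let $\hat q$ be the density of $Q_{\hat m}$. Let $\Delta_0$ be the absolute error in the coordinate $\tau$, and let $\Delta_j$ be the Euclidean error in the $j$th cosine and sine pair. On the outer intervals $|q-\hat q|=\eta\Delta_0$. On $(0,1)$, for suitable phases $\alpha_j$,
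$$q(z)-\hat q(z)=2(1-\eta)\sum_{j=1}^n\lambda_j\Delta_j\cos(2\pi jz-\alpha_j).$$

The CDF of $\mathbf G_{\hat m}(\mathbf V)$ is $Q_m\circ Q_{\hat m}^{-1}$. By Cauchy–Schwarz, its largest deviation from the identity is
$$\|Q_m-Q_{\hat m}\|_\infty\le\eta\Delta_0+\sum_{j=1}^n\frac{2\Delta_j}{\pi j}\le\sqrt{\eta^2+\tfrac23}\;\Delta\le\Delta.$$

The two losses differ by $\mathrm{KL}(q\|\hat q)$. We have $\hat q\ge\eta\delta$ on the outer intervals and $\hat q\ge(1-\eta)\eta/2$ on the middle one. Hence
$$\mathrm{KL}(q\|\hat q)\le\int\frac{(q-\hat q)^2}{\hat q}\le\frac{2\eta}\delta\Delta_0^2+\frac4\eta\sum_{j=1}^n\Delta_j^2\le4n^3\Delta^2\le k^3\Delta^2.\qquad∎$$

### A.4 Proofs for Sections 5 and 6

**Proof of Corollaries 2 and 3.** The forecast $y\mapsto(1+y-\hat\mu(x))/2$ has log loss $\log2$ and bias $|\mu(x)-\hat\mu(x)|/2$. Theorem 2 gives the loss and the individual error of (3), and Markov's inequality gives the PAIC statement. The group identity follows from (8), applied conditionally on $\mathbf X\in S$. Part 2 of Corollary 3 follows from Theorem 3 and (1). ∎

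**Proof of Proposition 2.** Let $p^0$ be uniform on $[1/3,2/3]$, and let $p^1$ be uniform on its complement in $[0,1]$. Both have mean $1/2$. For a deterministic forecast $g$, put $\alpha=g(1/3)$, $\beta=g(2/3)$ and $t=\beta-\alpha$.

Under $p^0$, $g(\mathbf Y)$ lies in $[\alpha,\beta]$, so the error is at least $(\alpha^2+(1-\beta)^2)/2\ge(1-t)^2/4$. Under $p^1$, the CDF of $g(\mathbf Y)$ equals $1/2$ on $(\alpha,\beta)$, so the error is at least $t^2/4$. The average of the two errors is at least $1/16$.

We now randomize the truth, following the idea of Proposition 1 of Zhao et al. (2020). Split the input space into $17n$ equal cells, and assign $p^0$ or $p^1$ to each by an independent fair coin. With probability at least $16/17$, the test input falls in a cell that contains no training input. Given that event and the test input, the coin of its cell is independent of $h$. The expected error is therefore at least $1/17$, and some fixed assignment attains this bound. ∎
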